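# Characterization of the Functions Whose Local Minima Can Be Eliminated by a Monotone Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract** Call a function *neat* if all its local minimizers are global. Every lower semicontinuous quasiconvex function on $\mathbb R^n$ is known to be a nondecreasing function of a neat function. We ask which functions, quasiconvex or not, admit such a decomposition. A lower semicontinuous function on $\mathbb R^n$ has a lower semicontinuous neat factor if and only if each bounded component of each sublevel set contains a global minimizer. For continuous functions, we characterize the existence of a continuous neat factor, and show that such a factor can then be obtained by adding an arbitrarily small $C^\infty$ function. This also determines which continuous quasiconvex functions have a continuous semistrictly quasiconvex factor.

Finally, a proper lower semicontinuous function has a lower semicontinuous neat factor exactly when it is an epi-limit of neat polynomials. If such a function is continuous, it is also a uniform limit of smooth functions whose critical points are all global minimizers or strict saddles.

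**Keywords** Quasiconvex Function · Local Minimum · Sublevel Sets · Order Arc · Strict Saddle

**Mathematics Subject Classification** 90C26 · 26B25 · 49J45 · 54B20

## 1 Introduction

Some local minima of a function are caused only by ties between its values, and disappear when the ties are broken suitably. Al-Homidan, Hadjisavvas and Shaalan [1] showed that this is always so under quasiconvexity. They wrote any lower semicontinuous (l.s.c.) quasiconvex function on $\mathbb R^n$ as $f=h\circ g$, with $h$ nondecreasing and $g$ a quasiconvex function whose local minimizers are all global. They also gave a continuous $f$ for which $g$ cannot be continuous.

The demand that $g$ have only global minimizers makes sense without any convexity. So we may ask which functions can be transformed in this way, and with what regularity of $g$. The construction in [1] breaks ties by the distance to the strict sublevel set. For nonconvex sublevel sets this distance has local minima of its own. Distance along paths does not help in general, since a connected sublevel set need not be path connected.

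Functions whose local minimizers are global were characterized by Zang and Avriel [2]. Josz, Ouyang, Zhang, Lavaei and Sojoudi [3] introduced the larger class of continuous *weakly global* functions. They proved that a locally uniform limit of continuous functions with only global minimizers belongs to this class. Li, Ding and Sun [4] used the notion to study wide neural networks. There are also discrete counterparts. Plateaus of digital images are removed by "lower completion" [5], and Bauer, Lange and Wardetzky [6] found the least number of critical points within a given uniform distance of a discrete function on a surface. We know of no earlier characterization of the functions admitting the decomposition of [1], nor of a converse to the limit theorem of [3].

Our aim is to give both. In Section 3 we show that an l.s.c. function $f$ on $\mathbb R^n$ decomposes with $g$ l.s.c. exactly when every bounded component of every sublevel set contains a global minimizer. For continuous $f$, this is the class of weakly global functions. Section 4 develops a smooth interpolation between nested closed sets, which creates no local minima. In Section 5 we use it to determine when $g$ can be continuous, both in general and within the quasiconvex class. In Section 6 we prove the converse of the limit theorem of [3] on $\mathbb R^n$, in two stronger forms: uniform approximation by smooth functions, and locally uniform or epigraphical approximation by polynomials. None of the results assumes that $f$ is coercive.

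## 2 Preliminaries

We denote open and closed balls by $B(x,r)$ and $\overline B(x,r)$, and set $t^+=\max\{t,0\}$. "Component" means connected component and "smooth" means $C^\infty$. We will use that a series $\sum c_j\phi_j$ of smooth functions converges locally uniformly with all derivatives, if the $c_j>0$ are small enough.

All functions $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are assumed proper, i.e., not identically $+\infty$. For $\lambda\in\mathbb R\cup\{+\infty\}$ set
$$S_\lambda=\{f\le\lambda\},\qquad S_\lambda^<=\{f<\lambda\},\qquad M_\lambda=S_\lambda\setminus\overline{S_\lambda^<}.$$
Thus $M_\lambda$ is the set of local minimizers with value $\lambda$. A local minimizer which is not global is *spurious*. The set
$$\Lambda(f)=\{\lambda>\inf f: M_\lambda\ne\emptyset\}$$
of spurious values is countable, because each of them is the infimum of $f$ on a ball with rational center and radius.

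**Definition 2.1** A function is *neat* if it has no spurious local minimizer. A function $g:\mathbb R^n\to\mathbb R$ is a *factor* of $f$ if $f=h\circ g$ for some nondecreasing $h:\operatorname{Im}g\to\mathbb R\cup\{+\infty\}$.

Equivalently, $g$ is a factor of $f$ if $f(x)<f(y)$ implies $g(x)<g(y)$. In particular, a minimizer of $g$ over any set also minimizes $f$ over that set.

**Definition 2.2** A *trap* of $f$ is a bounded component of some $S_\lambda$ which contains no global minimizer of $f$.

An l.s.c. quasiconvex function has no traps, since a bounded component is then a whole compact sublevel set.

By Šura-Bura's theorem [7, Appendix to Chap. 13], a compact component of a locally compact Hausdorff space has a base of compact open neighborhoods. Enlarging such a neighborhood slightly gives the following form.

**Lemma 2.1** *Let $C$ be a bounded component of a closed set $S\subseteq\mathbb R^n$, and let $O\supseteq C$ be open. There is a bounded open set $V\supseteq C$ with $\overline V\subseteq O$ and $\partial V\cap S=\emptyset$.*

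**Proposition 2.1** *An l.s.c. function $f$ has a trap if and only if some nonempty bounded open set $V$ satisfies*
$$\inf f<\min_{\overline V}f<\min_{\partial V}f. \tag{1}$$

*Proof* If a component $C$ of $S_\lambda$ is a trap, apply Lemma 2.1 with $O=\mathbb R^n\setminus\arg\min f$. Then $\inf f<\min_{\overline V}f\le\lambda<\min_{\partial V}f$. Conversely, assume (1) and let $x$ minimize $f$ over $\overline V$. The component of $S_{f(x)}$ through $x$ misses $\partial V$. So it lies in $V$ and is a trap. □

The point $x$ in this proof is a spurious local minimizer. Hence l.s.c. neat functions have no traps.

*Remark 2.1* In [3], a compact set $X$ is a strict local minimum if, for some $\varepsilon>0$, one has $f(x)<f(y)$ whenever $x\in X$, $y\notin X$ and $\|x-y\|\le\varepsilon$. A continuous $f$ is weakly global if every such nonempty $X$ contains a global minimizer. On $\mathbb R^n$ this is equivalent to having no traps. Indeed, if $X$ contains no global minimizer, its open $\varepsilon$-neighborhood satisfies (1). Conversely, given (1), take for $X$ the set of minimizers of $f$ over $\overline V$.

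We also recall the order arc theorem, which goes back to Borsuk, Mazurkiewicz and Kelley; see [8] and [9, Th. 15.3].

**Theorem 2.1** *Let $A\subsetneq B$ be nonempty compact subsets of a metric space, such that every component of $B$ meets $A$. Then there is an increasing family $(C_t)_{t\in[0,1]}$ of compact sets, continuous in the Hausdorff metric, with $C_0=A$ and $C_1=B$.*

## 3 Decomposition of Lower Semicontinuous Functions

We first show that the spurious values can be treated one at a time.

**Definition 3.1** A *ramp* for $f$ at $\lambda\in\Lambda(f)$ is a function $u:\mathbb R^n\to[0,1]$ which equals $0$ on $S_\lambda^<$, equals $1$ outside $S_\lambda$, and has no local minimizer in $M_\lambda$.

**Lemma 3.1** *Let $u_\lambda$ be a ramp for $f$ at each $\lambda\in\Lambda(f)$. Let $c_\lambda>0$ be summable, and let $\varphi:\operatorname{Im}f\to\mathbb R$ be strictly increasing. Then*
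$$g=\varphi\circ f+\sum_{\lambda\in\Lambda(f)}c_\lambda u_\lambda$$
*is a neat factor of $f$, and $\arg\min g=\arg\min f$. If $f$ and all $u_\lambda$ are quasiconvex, so is $g$.*

*Proof* If $f(x)<f(y)$, then for each $\lambda$ either $u_\lambda(x)=0$ or $u_\lambda(y)=1$. Hence
$$f(x)<f(y)\ \Longrightarrow\ u_\lambda(x)\le u_\lambda(y)\ \text{ for all }\lambda, \tag{2}$$
and $g$ is a factor. Also,
$$f(x)=f(y)\ne\lambda\ \Longrightarrow\ u_\lambda(x)=u_\lambda(y). \tag{3}$$

All $u_\lambda$ vanish on $\arg\min f$, so $\arg\min f\subseteq\arg\min g$. We show that no $x\notin\arg\min f$ is a local minimizer of $g$. This is clear if $x$ is not a local minimizer of $f$. Otherwise $x\in M_\lambda$ with $\lambda\in\Lambda(f)$, and there are $y_k\to x$ with $u_\lambda(y_k)<u_\lambda(x)\le1$. Then $f(y_k)\le\lambda$, with equality for large $k$. So $g(y_k)<g(x)$ by (3).

Finally, if $g(x)\le g(y)$, then (2) and (3) give $f(x)\le f(y)$ and $u_\lambda(x)\le u_\lambda(y)$ for all $\lambda$. In the quasiconvex case, every term of $g$ therefore attains its maximum over $[x,y]$ at $y$. □

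If no regularity of the factor is required, the answer to our question is simple.

**Proposition 3.1** *A function $f$ has a neat factor if and only if none of its spurious local minimizers is strict.*

*Proof* A strict local minimizer of $f$ is a local minimizer of every factor, which gives necessity. If no spurious local minimizer is strict, then $M_\lambda$ has no isolated points for $\lambda\in\Lambda(f)$. Take a dense sequence $(y_j)_{j\ge1}$ of distinct points of $M_\lambda$. Set $u_\lambda(y_j)=1/j$, $u_\lambda=0$ on $S_\lambda^<$, and $u_\lambda=1$ elsewhere. This is a ramp, and Lemma 3.1 applies. □

Such a factor need not attain its infimum on compact sets. Our first main result concerns l.s.c. factors.

**Theorem 3.1** *An l.s.c. function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ has an l.s.c. neat factor $g$ if and only if it has no traps. In this case, one can choose $g$ with $\arg\min g=\arg\min f$.*

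*Proof* Let $g$ be an l.s.c. neat factor, and suppose that $V$ satisfies (1). A minimizer $z$ of $g$ over $\overline V$ minimizes $f$ over $\overline V$, so $z\in V$. Thus $z$ is a local, hence global, minimizer of $g$. Then $z\in\arg\min f$, which contradicts (1).

Conversely, assume that $f$ has no traps and fix $\lambda\in\Lambda(f)$. In the sphere $\mathbb R^n\cup\{\infty\}$, consider the compact sets
$$A=\overline{S_\lambda^<}\cup\{\infty\}\ \subsetneq\ B=S_\lambda\cup\{\infty\}.$$
A bounded component of $S_\lambda$ meets $\arg\min f\subseteq A$, and an unbounded one has $\infty$ in its closure. So every component of $B$ meets $A$. With $(C_t)$ as in Theorem 2.1, set
$$u_\lambda(x)=\min\{t:x\in C_t\}\quad\text{for }x\in S_\lambda,\qquad u_\lambda(x)=1\quad\text{otherwise}.$$
For $0\le t<1$ we have $\{u_\lambda\le t\}=C_t\cap\mathbb R^n$, so $u_\lambda$ is l.s.c.

Let $x\in M_\lambda$. Then $t=u_\lambda(x)>0$. Since $C_s\to C_t$ as $s\uparrow t$, there are $y_s\in C_s$ with $y_s\to x$. They satisfy $u_\lambda(y_s)\le s<t$. Hence $u_\lambda$ is a ramp.

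Apply Lemma 3.1 with $\varphi=\arctan$, where $\varphi(+\infty)=\pi/2$. The resulting $g$ is l.s.c., as the sum of a uniformly convergent series of l.s.c. functions. □

Since the value $+\infty$ is allowed, the theorem covers minimization over any closed constraint set.

*Example 3.1* The function $f(x)=\min\{|x|,\max\{1,|x-4|\}\}$ on $\mathbb R$ has the trap $[3,5]$, but no strict spurious local minimizer. So it has a neat factor, but no l.s.c. one.

The function $f(x,y)=xy^2$ has the spurious local minimizers $(x,0)$, $x>0$. Its sublevel sets are unions of half-lines, so it has an l.s.c. neat factor. One such factor is $f+u$, where $u=x^+/(1+x^+)$ on $S_0$ and $u=1$ elsewhere.

*Remark 3.1* If $f$ is l.s.c. and quasiconvex, let $d=\operatorname{dist}(\cdot,S_\lambda^<)$, and take $u_\lambda=d/(1+d)$ on $S_\lambda$ and $u_\lambda=1$ elsewhere. Lemma 3.1 gives an l.s.c. quasiconvex neat factor, whose sets $\{g\le g(x)\}$ are the adjusted sublevel sets used in [1]. This answers the semicontinuity question raised there. That answer also follows by combining [1, Th. 4.1] with Rader's representation theorem [10]; see [11, Sect. 2.1] for a recent account of the latter.

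## 4 Smooth Interpolation of Nested Sets

The ramps obtained from order arcs may be discontinuous. We will construct smooth ones from subharmonic functions.

Given a ball $B(c,r)$ and $0<\delta<r$, put $s=r^2-\|x-c\|^2$. Let $\beta=e^{-\kappa/s}$ on the ball and $\beta=0$ elsewhere. Then $\beta$ is smooth, and on the ball
$$\Delta\beta=\frac{2\kappa\beta}{s^4}\left(2\kappa\|x-c\|^2-ns^2-4s\|x-c\|^2\right).$$
For large $\kappa$, this is positive on $B(c,r)\setminus\overline B(c,\delta)$. We then call $\beta$ a *bump* on $B(c,r)$ with *core* $\overline B(c,\delta)$.

Compensating the core of one bump by a larger multiple of the next is a known way to construct subharmonic exhaustion functions; see Demailly [12] and Napier and Ramachandran [13]. We need a version with prescribed support.

**Lemma 4.1** *Let $K\subseteq\mathbb R^n$ be closed, and let $O,N$ be open. Assume that $K\subseteq O$ and that every bounded component of $K$ meets $N$. Then there is a smooth $w\ge0$ such that $w\ge1$ on $K$, $w=0$ outside $O$, and $\Delta w>0$ on $\{w>0\}\setminus N$.*

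*Proof* We proceed in three steps.

*Step 1: A graph.* For $z\in K$ put
$$r(z)=\min\{1,\operatorname{dist}(z,O^c)\},\qquad B_z=B(z,r(z)),\qquad B_z'=B(z,r(z)/4).$$
Choose $Z_0\subseteq K$, with finitely many points in each bounded set, such that the balls $B_z'$, $z\in Z_0$, cover $K$. For each $z\in Z_0$, add one point of $B_z'\cap K\cap N$ if this set is nonempty. The enlarged set $Z$ still has finitely many points in each bounded set.

Call distinct $y,z\in Z$ neighbors if $B_y'\cap B_z'\ne\emptyset$. Each vertex has finitely many neighbors. Since $r$ is 1-Lipschitz, neighbors satisfy $4\|y-z\|<2r(z)+\|y-z\|$, so $y\in B_z$.

Every finite component $\Gamma$ of this graph has a vertex in $N$. Indeed, $K\cap\bigcup_{z\in\Gamma}B_z'$ is nonempty, bounded, and both open and closed in $K$. So it contains a bounded component of $K$, and hence a point of $N$. This point lies in some $B_z'$ with $z\in Z_0\cap\Gamma$. The point added for this $z$ belongs to $\Gamma\cap N$.

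*Step 2: An ordering.* We list each component $\Gamma$ as a finite or infinite sequence, so that every vertex outside $N$ has a later neighbor. If $\Gamma$ is finite, list it by nonincreasing graph distance to a fixed vertex in $N$.

If $\Gamma=\{z_1,z_2,\dots\}$ is infinite, let $\Gamma_m$ be the union of the infinite components of the graph $\Gamma\setminus\{z_1,\dots,z_m\}$. That graph has finitely many components, so $\Gamma\setminus\Gamma_m$ is finite. The sets $\Gamma_m$ decrease from $\Gamma_0=\Gamma$ and have empty intersection. Each component of $\Gamma_m$ is infinite, so it meets $\Gamma_{m+1}$. List the finite set $\Gamma_m\setminus\Gamma_{m+1}$ by nonincreasing distance to $\Gamma_{m+1}$ in the graph $\Gamma_m$. Concatenating these lists gives the required sequence.

*Step 3: The function.* Choose pairwise disjoint closed balls $D_y$ centered at the points $y\in Z$. Take them so small that $D_y\subseteq B_z$ whenever $z$ is $y$ or a neighbor of $y$, and that $D_y\subseteq N$ whenever $y\in N$. Let $\beta_z$ be a bump on $B_z$ with core $D_z$. For neighbors $y,z$ we have $\min_{D_y}\Delta\beta_z>0$.

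Following each list, choose $a_z>0$ so large that $a_z\beta_z\ge1$ on $B_z'$ and
$$a_z\Delta\beta_z+a_y\Delta\beta_y>0\quad\text{on }D_y\text{, for every earlier neighbor }y\text{ of }z.$$
The locally finite sum $w=\sum a_z\beta_z$ is smooth, is at least $1$ on $K$, and vanishes outside $O$.

Let $x\notin N$ and $w(x)>0$. If $x$ lies in no core, then clearly $\Delta w(x)>0$. If $x\in D_y$, then $y\notin N$, so $y$ has a later neighbor $z$. The terms of $y$ and $z$ together have positive Laplacian at $x$, and every other term has nonnegative Laplacian there. □

**Definition 4.1** A sequence $(K_k)_{k\in\mathbb Z}$ of closed sets is *admissible* if $K_k\subseteq\operatorname{int}K_{k+1}$ for all $k$, and every bounded component of every $K_k$ meets $\bigcap_jK_j$.

**Proposition 4.1** *Let $(K_k)$ be admissible, $A=\bigcap K_k$ and $U=\bigcup K_k$. There is a continuous $v:\mathbb R^n\to[-\infty,+\infty]$, equal to $-\infty$ on $A$ and to $+\infty$ outside $U$, and finite and smooth on $U\setminus A$, such that*

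*(i) $k-1<v<k+1$ on $K_k\setminus K_{k-1}$;*

*(ii) $\Delta v<0$ at every critical point of $v$ in $U\setminus A$.*

*Proof* Let $w_k$ be any function satisfying the conclusion of Lemma 4.1 for $K=K_k$, $O=\operatorname{int}K_{k+1}$ and $N=\operatorname{int}K_{k-1}\supseteq A$. Fix a smooth convex $\psi$ with $\psi=0$ on $]-\infty,0]$, $\psi'>0$ on $]0,+\infty[$ and $\psi(1)>1$. Set
$$F(x,t)=\sum_{j\in\mathbb Z}\psi(t-j)w_j(x),\qquad x\in U\setminus A,\ t\in\mathbb R.$$

Let $x\in K_k\setminus K_{k-1}$. All $w_j$ with $j\le k-2$ vanish outside the closed set $K_{k-1}$. So the sum is locally finite, and $F(x,k-1)=0$. Moreover, $F(x,k+1)\ge\psi(1)w_k(x)>1$, and $F_t>0$ wherever $F>0$. Hence $F(x,v(x))=1$ defines a unique $v(x)$, which satisfies (i). By the implicit function theorem, $v$ is smooth. The equation reads
$$\psi(v-k+1)\,w_{k-1}+\psi(v-k)\,w_k=1\quad\text{on }K_k\setminus K_{k-1}. \tag{4}$$

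For $j=k-1,k$ we have $\Delta w_j(x)>0$ if $w_j(x)>0$. If $w_j(x)=0$, then $x$ minimizes $w_j$, so $\Delta w_j(x)\ge0$. Thus $\Delta_xF(x,v(x))>0$. At a critical point of $v$, differentiating $F(x,v(x))=1$ twice gives $\Delta_xF+F_t\,\Delta v=0$. This proves (ii).

Extend $v$ as in the statement. Then $v<k+1$ on the neighborhood $K_k$ of $A$, and $v>k$ on the neighborhood $K_k^c$ of $U^c$. So $v$ is continuous. □

**Lemma 4.2** *Let $v:\mathbb R^n\to[-\infty,+\infty]$ be continuous, and smooth where it is finite. There is an increasing homeomorphism $\sigma:[-\infty,+\infty]\to[0,1]$, smooth with $\sigma'>0$ on $\mathbb R$, such that $\sigma\circ v$ is smooth on $\mathbb R^n$.*

*Proof* For $j\ge1$, take a smooth $\sigma_j$ equal to $0$ on $[-\infty,-j]$ and to $1$ on $[j,+\infty]$, with positive derivative in between. Each $\sigma_j\circ v$ is smooth. Choose summable $c_j>0$ such that $\sum c_j\sigma_j$ and $\sum c_j\sigma_j\circ v$ converge locally uniformly with all derivatives. Set $\sigma=\sum c_j\sigma_j/\sum c_j$. □

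## 5 Decomposition of Continuous Functions

We now characterize the existence of a continuous neat factor. Write $U_\lambda=\operatorname{int}S_\lambda$.

**Theorem 5.1** *For a continuous $f:\mathbb R^n\to\mathbb R$, the following are equivalent:*

*(a) $f$ has a continuous neat factor.*

*(b) Every $\lambda\in\Lambda(f)$ satisfies these three conditions:*

- *(C1) $\overline{S_\lambda^<}\subseteq U_\lambda$;*
- *(C2) $U_\lambda$ is dense in $S_\lambda$;*
- *(C3) each component of $U_\lambda$ meets $S_\lambda^<$, or contains an unbounded connected set that is closed in $\mathbb R^n$.*

*(c) For every $\varepsilon>0$ there is a smooth $p:\mathbb R^n\to[0,\varepsilon]$ such that $f+p$ is neat, $\arg\min(f+p)=\arg\min f$, and $f=h\circ(f+p)$ with $h$ nondecreasing and 1-Lipschitz.*

*Proof* (a)⇒(b): Let $g$ be a continuous neat factor and $\lambda\in\Lambda(f)$. Put
$$a=\sup\{g(x):f(x)<\lambda\},\qquad b=\inf\{g(x):f(x)>\lambda\},\qquad W=\{g<b\},$$
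with $\inf\emptyset=+\infty$. The set $W$ is open and lies in $S_\lambda$, so $W\subseteq U_\lambda$.

Let $x\in M_\lambda$. It is not a global minimizer of $g$, so it is a limit of points $y$ with $g(y)<g(x)$. Such points satisfy $f(y)\le\lambda$, with equality near $x$. Hence
$$a\le g(y)<g(x)\le b.$$
It follows that $a<b$ and $M_\lambda\subseteq\overline W$. Also $\overline{S_\lambda^<}\subseteq\{g\le a\}\subseteq W$. So (C1) holds and $W$ is dense in $S_\lambda$, which gives (C2).

A component $D$ of $U_\lambda$ is open, so it contains some $x\in W$. The component $C$ of $\{g\le g(x)\}$ through $x$ is closed and lies in $W$, hence in $D$. Since $g$ has no traps, $C$ is unbounded or meets $\arg\min g\subseteq S_\lambda^<$. This is (C3).

(b)⇒(c): Fix $\lambda\in\Lambda(f)$, and put $A=\overline{S_\lambda^<}$ and $U=U_\lambda$. We construct an admissible sequence with intersection $A$ and union $U$. Let $r(x)=\min\{1,\operatorname{dist}(x,U^c)\}$. For a closed set $E\subseteq U$ and $0\le s<1$, define
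$$E^s=\bigcup_{x\in E}\overline B(x,s\,r(x)).$$
This set is closed, lies in $U$, and lies in $\operatorname{int}E^{s'}$ for $s<s'<1$. Each of its components contains a component of $E$. Using (C1), set $K_k=A^{2^{k-1}}$ for $k\le0$.

Cover $U$ by closed balls $Q_k\subseteq U$, $k\ge1$. Components of $U$ are path connected. So by (C3), $Q_k$ lies in a closed connected set $E_k\subseteq U$ which is unbounded or meets $A$. Set $K_k=(K_{k-1}\cup E_k)^{1/2}$ for $k\ge1$. By induction, each bounded component of $K_k$ meets $A$. The sequence is as required.

Let $u_\lambda=\sigma\circ v$ be given by Proposition 4.1 and Lemma 4.2. It is smooth, equals $0$ on $A$, and equals $1$ exactly outside $U$. By Proposition 4.1(ii), it has no local minimizer in $U\setminus A$. By (C2), it has none in $S_\lambda\setminus U$. Thus it is a ramp.

Choose $c_\lambda>0$ so that $\sum c_\lambda\le\varepsilon$ and $p=\sum c_\lambda u_\lambda$ is smooth. Apply Lemma 3.1 with $\varphi(t)=t$. By (2), $f(x)<f(y)$ implies $p(x)\le p(y)$, so $h$ is 1-Lipschitz.

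(c)⇒(a) is obvious. □

In particular, smoothness brings no further obstruction: a $C^k$ function with a continuous neat factor has a $C^k$ neat factor, for $1\le k\le\infty$.

For quasiconvex functions only (C1) matters, and quasiconvexity can be preserved. Recall that $g$ is semistrictly quasiconvex if $g(x)<g(y)$ implies $g<g(y)$ on $]x,y[$.

**Theorem 5.2** *For a continuous quasiconvex $f:\mathbb R^n\to\mathbb R$, the following are equivalent:*

*(a) $f$ has a continuous neat factor.*

*(b) For every $\lambda>\inf f$, the set $\overline{S_\lambda^<}$ equals $S_\lambda$ or lies in its interior.*

*(c) For every $\varepsilon>0$ there is a smooth $p:\mathbb R^n\to[0,\varepsilon]$ such that $f+p$ is a semistrictly quasiconvex factor of $f$.*

*Proof* Condition (b) restates (C1), so (a) implies (b). Semistrictly quasiconvex functions are neat, so (c) implies (a).

Assume (b). A continuous neat quasiconvex function is semistrictly quasiconvex [1, Prop. 4.2]. By Lemma 3.1, it is therefore enough to find a smooth quasiconvex ramp at each $\lambda\in\Lambda(f)$. Put $A=\overline{S_\lambda^<}$ and $U=U_\lambda$. The set $U$ is convex, contains $A$, and is dense in $S_\lambda$.

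Exhaust $U$ by compact sets $Q_j\subseteq\operatorname{int}Q_{j+1}$ with $Q_0=\emptyset$. Let $C_j$ be the closed convex hull of $A\cup Q_j$. We claim that $C_j\subseteq U$. Given $z\notin U$, there are affine functions $\ell,\ell'$ vanishing at $z$, with $\ell<0$ on $U$ and $\ell'\le-1$ on $A$. For small $\eta>0$, the supremum of $\ell+\eta\ell'$ on $A\cup Q_j$ is negative. So $z\notin C_j$.

Each $C_j$ is the zero set of a smooth convex function $b_j\ge0$ [14]: write $C_j=\bigcap_i\{\ell_i\le0\}$ with countably many affine $\ell_i$, and sum small multiples of $\psi\circ\ell_i$. Rescale so that $b_j\ge1$ on the compact set $\overline B(0,j)\setminus U$.

The function $b=\sum_{j\ge0}b_j$ is convex and l.s.c., vanishes exactly on $A$, and equals $+\infty$ outside $U$. The sum is locally finite on $U$. Hence Lemma 4.2 applies to $v=\log b$. The function $\sigma\circ v$ is smooth and quasiconvex. It has no local minimizer in $U\setminus A$, by convexity of $b$, nor in $S_\lambda\setminus U$, by density of $U$. So it is a ramp. □

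*Example 5.1* In [1, Example 4.3], $S_0$ is the closed lower half-plane and $\overline{S_0^<}$ is the closed negative quadrant. Theorem 5.2 shows that this kind of contact between two boundaries is the only obstruction in the quasiconvex case.

*Example 5.2* A real analytic function with a spurious local minimizer, such as $xy^2$, has no continuous neat factor. Indeed, by (C2) it would be constant on the nonempty open set $U_\lambda\setminus\overline{S_\lambda^<}$.

*Example 5.3* In (C3), it is not enough that the component be unbounded. Consider the comb
$$\Omega=\big(]0,1[\,\times\,]-1,0[\big)\cup\bigcup_{j\ge1}\Big(\big]\tfrac1{2j+1},\tfrac1{2j}\big[\,\times[0,j[\Big).$$
Let $c=(5,0)$, $S=\overline\Omega\cup\overline B(c,2)$ and $f(x)=\operatorname{dist}(x,S)-(1-\|x-c\|)^+$. Then $f$ has no traps, $\Lambda(f)=\{0\}$ and $U_0=\Omega\cup B(c,2)$. Conditions (C1) and (C2) hold, and $\Omega$ is unbounded.

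However, a subset of $\Omega$ which is closed in $\mathbb R^2$ meets the bases of only finitely many teeth, by compactness. If it is also connected, it meets only finitely many teeth, and so is bounded. Hence $f$ has no continuous neat factor.

## 6 Approximation by Neat Functions

The additional obstructions of Section 5 disappear if we allow an arbitrarily small error.

**Definition 6.1** A smooth function $g$ is *strongly neat* if $\Delta g<0$ at every critical point which is not a global minimizer.

At such a point the Hessian has a negative eigenvalue, that is, the point is a strict saddle (possibly a local maximizer). So strongly neat functions are neat.

**Theorem 6.1** *Let $f:\mathbb R^n\to\mathbb R$ be continuous and have no traps. Then $f$ is the uniform limit on $\mathbb R^n$ of strongly neat functions $g$ with $\arg\min g=\arg\min f$.*

*Proof* Fix $\varepsilon>0$. If $\arg\min f=\emptyset$, the sequence $K_k=S_{k\varepsilon}$ is admissible, with $A=\emptyset$ and $U=\mathbb R^n$. Take $v$ from Proposition 4.1. Then $g=\varepsilon v$ is strongly neat, has no minimizer, and satisfies $|g-f|\le2\varepsilon$.

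Otherwise we may assume $\min f=0$. Set $K_k=S_{k\varepsilon}$ for $k\ge1$ and $K_k=S_{2^{k-1}\varepsilon}$ for $k\le0$. This sequence is admissible, with $A=\arg\min f$ and $U=\mathbb R^n$. Both $v^+$ and $f/\varepsilon$ lie in $[0,2]$ on $K_1$, and in $]k-1,k+1[$ on $K_k\setminus K_{k-1}$ for $k\ge2$. Thus
$$|\varepsilon v^+-f|\le2\varepsilon. \tag{5}$$
Take $\sigma$ from Lemma 4.2, and a smooth nondecreasing $\chi$ with $\chi(t)=t^+$ for $t\notin[0,1]$. Then $g=\varepsilon(\chi+\sigma)\circ v$ is smooth and nonnegative, vanishes exactly on $A$, and satisfies $|g-f|\le4\varepsilon$. Since $(\chi+\sigma)'>0$, it is strongly neat by Proposition 4.1(ii). □

For any continuous $f:\mathbb R^n\to\mathbb R$, define the depth of its traps by
$$\tau(f)=\sup_V\ \min\Big\{\min_{\partial V}f-\min_{\overline V}f,\ \ \min_{\overline V}f-\inf f\Big\}\in[0,+\infty],$$
where $V$ ranges over nonempty bounded open sets. The next proof uses the "filling" operation familiar from topological simplification, where the factor $1/2$ also appears [6].

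**Corollary 6.1** *The uniform distance from a continuous $f:\mathbb R^n\to\mathbb R$ to the l.s.c. neat functions is $\tau(f)/2$. So is its distance to the strongly neat functions.*

*Proof* Write $\tau=\tau(f)$. If $g$ is l.s.c. and $\sup|g-f|<\tau/2$, then $g$ satisfies (1) for some $V$, so it is not neat.

For the other inequality, let $\tau<+\infty$, $m=\inf f+\tau\ge-\infty$ and $A=\{f\le m\}$. Let $T(x)$ be the set of real $t\ge\max\{m,f(x)\}$ for which the component of $S_t$ through $x$ is unbounded or meets $A$. If $t\in T(x)$, then so is every larger number. Put $\tilde f(x)=\inf T(x)$.

Every $t>f(x)+\tau$ belongs to $T(x)$. Otherwise, Lemma 2.1 with $O=A^c$ gives a set $V$ for which both differences in the definition of $\tau$ exceed $\tau$. Thus $f\le\tilde f\le f+\tau$.

If $f$ oscillates by at most $\eta$ on a ball containing $x$ and $y$, then $T(x)+\eta\subseteq T(y)$. So $\tilde f$ is continuous.

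Suppose that $\tilde f$ satisfies (1). Take $x\in V$ and $t$ with $\tilde f(x)<t<\min_{\partial V}\tilde f$. On the component of $S_t$ through $x$ we have $\tilde f\le t$. So this component lies in $V$, and therefore meets $A$. But $\tilde f=m=\inf\tilde f$ on $A$, which contradicts (1). Hence $\tilde f$ has no traps, and we apply Theorem 6.1 to $\tilde f-\tau/2$. □

Our last result is a Weierstrass theorem for neat functions. We use the following facts from [15, Chap. 7]. Epi-convergence of proper l.s.c. functions on $\mathbb R^n$ is metrizable. It is implied by locally uniform convergence, and by nondecreasing pointwise convergence. If $f_j$ epi-converges to $f$, then
$$\liminf_j\min_Qf_j\ge\min_Qf\quad(Q\text{ compact}),\qquad\limsup_j\inf_Of_j\le\inf_Of\quad(O\text{ open}). \tag{6}$$

**Theorem 6.2** *For a proper l.s.c. $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, the following are equivalent:*

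*(a) $f$ has an l.s.c. neat factor.*

*(b) $f$ is an epi-limit of l.s.c. neat functions.*

*(c) $f$ is an epi-limit of coercive, strongly neat polynomials.*

*If $f$ is real-valued and continuous, the convergence in (c) can be taken locally uniform.*

*Proof* Clearly (c) implies (b). If $f$ satisfies (1) and $f_j$ epi-converges to $f$, then (6) shows that $f_j$ satisfies (1) for large $j$. By Theorem 3.1, (b) implies (a). Now assume that $f$ has no traps. We prove (c) in three steps.

*Step 1: Reduction to a continuous coercive function.* For large $R$, the number $m_R=\min_{\overline B(0,R)}f$ is finite. Define the l.s.c. function $f_R$ to be $f$ on $B(0,R)$, $m_R$ on $\partial B(0,R)$, and $+\infty$ elsewhere. It has no traps. Indeed, if $f_R$ satisfied (1), then $\overline V$ would miss $\partial B(0,R)$, and $f$ would satisfy (1) with $V\cap B(0,R)$.

For $L>0$, the function $f_{R,L}(x)=\min_y\{f_R(y)+L\|x-y\|\}$ is Lipschitz and coercive, and has the same minimizers as $f_R$. Moreover,
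$$\{f_{R,L}\le t\}=\bigcup_{f_R(y)\le t}\overline B\big(y,(t-f_R(y))/L\big).$$
Each component of this set contains a component of $\{f_R\le t\}$, and hence a minimizer. So $f_{R,L}$ has no traps.

As $L\to\infty$, $f_{R,L}$ increases to $f_R$. As $R\to\infty$, $f_R$ epi-converges to $f$, since they agree on $B(0,R)$. If $f$ is real-valued and continuous, Dini's theorem gives $f_{R,L}\to f$ uniformly on compact subsets of $B(0,R)$. So it is enough to obtain locally uniform approximation when $f$ is continuous and coercive, with $\min f=0$.

*Step 2: A smooth approximation with finitely many nondegenerate minimizers.* Fix $\varepsilon>0$ and a compact set $Q$. Choose an integer $m\ge1$ with $Q\subseteq S_{m\varepsilon}$, and $\rho$ with $S_{m\varepsilon}\subseteq B(0,\rho)$. The compact set $\arg\min f$ meets finitely many components of the open set $S_\varepsilon^<$. Pick minimizers $a_1,\dots,a_l$, one in each, and let $A=\{a_1,\dots,a_l\}$. Take $r>0$ such that the balls $\overline B(a_i,r)$ are disjoint and lie in $S_\varepsilon^<$. Define
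$$K_k=\begin{cases}\bigcup_i\overline B(a_i,2^kr),&k\le0,\\ S_{k\varepsilon},&1\le k\le m,\\ \overline B(0,\rho+k),&k>m.\end{cases}$$
For $1\le k\le m$, each component of $K_k$ contains a minimizer, and so contains one of the $a_i$. Hence the sequence is admissible.

In the proof of Proposition 4.1, we make two special choices. For $k\le-1$, let $w_k$ be a large multiple of $\sum_i\beta(\cdot-a_i)$, where $\beta$ is a bump on $B(0,2^{k+1}r)$ with core $\overline B(0,2^{k-2}r)$. For $k\ge m+2$, let $w_k$ be a large multiple of a bump on $B(0,\rho+k+1)$ with core $\overline B(0,1)$.

Bumps are radial, with negative radial derivative on their punctured balls. So (4) shows that $v(x)=\alpha(\|x-a_i\|)$ near each $a_i$, with one and the same function $\alpha$. This function satisfies $\alpha'>0$ and $\alpha(0+)=-\infty$. Likewise, $\langle x,\nabla v(x)\rangle>0$ outside $K_{m+2}$.

Choose a smooth $\theta:\mathbb R\to\,]0,+\infty[$ with $\theta'>0$, such that $\theta(t)=t$ for $t\ge1$ and $\theta=(\alpha^{-1})^2$ near $-\infty$. Set $\theta(-\infty)=0$ and $G=\varepsilon\,\theta\circ v$. Fix $T$ with $K_{m+2}\subseteq B(0,T)$. Then $G$ is smooth, and:

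- $|G-f|\le3\varepsilon$ on $Q$, because (5) holds on $K_m$;
- $G(x)=\varepsilon\|x-a_i\|^2$ on a small closed ball $E_i\subseteq B(0,T)$ around $a_i$;
- $\max\{\|\nabla G\|,-\Delta G\}>0$ outside $A$;
- $\langle x,\nabla G(x)\rangle>0$ for $\|x\|\ge T$.

*Step 3: Passage to a polynomial.* Take a polynomial $q$ close to $G$ in the $C^2$ norm on $\overline B(0,3T)$. After subtracting a small Hermite interpolant, we may assume that $q$ and $\nabla q$ vanish on $A$. Put
$$P=q+e_j,\qquad e_j(x)=\Big(\frac{\|x\|}{2T}\Big)^{2j}\prod_{i=1}^l\|x-a_i\|^2.$$
Then $P$ and $\nabla P$ vanish on $A$, and $P$ is coercive for large $j$.

For $\|x\|\ge T$ we have $\langle x,x-a_i\rangle>0$, so $\langle x,\nabla e_j\rangle\ge2je_j>0$. If $q$ is close enough to $G$, it follows that $\langle x,\nabla P\rangle>0$ for $T\le\|x\|\le3T$. For $\|x\|\ge3T$ and all large $j$,
$$\langle x,\nabla e_j\rangle\ge2j(2T)^{2l}\Big(\frac{\|x\|}{2T}\Big)^{2j}>|\langle x,\nabla q\rangle|.$$
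Thus $P$ has no critical points outside $B(0,T)$.

On $\overline B(0,T)$ we have $e_j\to0$ in the $C^2$ norm, so $P$ can be made as close to $G$ there as we wish. Then $|P-f|\le4\varepsilon$ on $Q$. On $E_i$, the polynomial $P$ is strictly convex, so $a_i$ is its only critical point there. On the compact set $\overline B(0,T)\setminus\bigcup_i\operatorname{int}E_i$, we have $\max\{\|\nabla P\|,-\Delta P\}>0$.

Hence $\Delta P<0$ at every critical point outside $A$. Since $P$ is coercive, it attains its minimum, necessarily on $A$. As $P=0$ on $A$, all the $a_i$ are global minimizers. So $P$ is strongly neat. □

## 7 Conclusions

For an l.s.c. function on $\mathbb R^n$, what allows the local minima to be eliminated by an l.s.c. factor is the absence of traps. Quasiconvexity is one sufficient condition for this. The same property describes the proper epi-limits of neat polynomials and, among continuous functions, the uniform limits of smooth strongly neat functions. For a continuous function, a continuous neat factor exists exactly under conditions (C1)–(C3), which reduce to (C1) in the quasiconvex case.

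These are existence results. The factors depend on the global shape of the sublevel sets, and we make no claim about computing them. Also, neatness does not exclude descent to infinity at a nonoptimal level, a separate phenomenon studied in [16].
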